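# HOW HARD MUST THE WEIGHTED CENTER BE PULLED?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao proposed to solve a linear program by making the objective a constraint and pulling its upper bound $u_0$ to infinity, which drives the weighted center of Liao and Todd towards a solution. We ask how small a pull suffices. The feasible region is an intersection of $m$ slabs tangent to the unit ball of $R^n$, the dimension $n$ is fixed, and the objective has unit length.

For $n\ge3$ there is an explicit critical pull $4\gamma^2m^2$. At any smaller multiple of $m^2$, every such system has an objective that leaves a constant gap. At the critical pull, a uniformly random system has a vanishing gap for all objectives. With a fixed pull $u_0\ge100$, the sliding objective algorithm and Liao's modification of it both need $\Omega(m^2)$ major iterations on every well-conditioned system of this kind.

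For uniformly random systems with $n\ge4$ we find the leading constant of the iteration count with exact centers. We also describe the center when $2\gamma m/\sqrt{u_0}\to\theta\in(0,1)$. The number of nearly active constraints tends in law to $1+\mathrm{Bin}(n-1,1-\theta)$, and Liao's active set test fails with probability of order $\theta$. An arbitrarily small fixed tilt of the distribution raises the pull needed by that test to order $m^{2n/(n-1)}$.

**Key words.** weighted center, linear programming, lower bound, random polytope.

## 1 Introduction

Our starting point is the problem

$$\max\ c^Tx,\qquad l\le A^Tx\le u, \tag{LP}$$

where $A=(a_1,\dots,a_m)$ has rank $n\ge2$. Write $P$ for the feasible set, $z^*$ for the optimal value, $e$ for the all-one vector, $r=(l+u)/2$, and $p_i(x)=(u_i-a_i^Tx)(a_i^Tx-l_i)$. For weights $d>0$ and $D=\mathrm{diag}(d)$ let

$$f(d)=\max_x\sum_i d_ip_i(x),\qquad B(d)=\sum_i d_i^{-1},\qquad F=f+B.$$

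The maximum is attained at $x_c(d)=(ADA^T)^{-1}ADr$. The second weighted center of Liao and Todd [10], here simply the *center*, is $x_c(d^*)$, where $d^*$ minimizes $F$. It is computed as follows.

**Algorithm 1.1** [10]. To *scale* $d$ means to multiply it by $\sqrt{B(d)/f(d)}$.

- Obtain $d^0$ by scaling $e$.
- For $j=0,1,\dots$, minimize $F$ along the Newton direction at $d^j$, and scale the minimizer to obtain $d^{j+1}$. □

Let (FP) be the system obtained by adding $l_0\le c^Tx\le u_0$ as constraint number $0$, with $a_0=c$. We call $u_0$ the *pull*.

**Algorithm 1.2** [9, 10]. Fix $u_0$, and let $z_0$ be the objective value at the center of $P$. For $k=0,1,\dots$, form (FP) with $l_0=z_k$ and put $z_{k+1}=c^Tx$, where

- in the *exact version*, $x$ is the center of (FP);
- in the *modified version* (Algorithm 3.1 of [9]), $x$ is the $k$-th point feasible for (FP) among the $x_c(d^j)$ produced by Algorithm 1.1, or the first such point if $k=0$. □

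Liao [9] proves, under a regularity assumption, that the center of (FP) approaches the optimal set as $u_0\to\infty$. That paper recommends a fixed pull between $10^8$ and $10^{11}$ and reports very few major iterations. It also introduces an *active set test*: choose the $n$ constraints nearest to the current point, optimize over these alone, and stop if the result is feasible. Finally, it suggests pulling as a way to find a good starting vertex for the simplex method when the vertices are evenly distributed.

We determine the limits of these proposals on the following class.

**Definition 1.** A *tangent system* has $\|a_i\|=1$, $l=-e$ and $u=e$. Objectives satisfy $\|c\|=1$. In the *uniform model* the $a_i$ are independent and uniform on the unit sphere.

Unit rows are the normalization used in [9]. A tangent system contains the unit ball, so $z^*\ge1$, and its center is $0$. Unless two normals are parallel, none of its constraints is redundant.

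The uniform model is the two-sided form of Borgwardt's model, in which the expected length of a shadow vertex path is $O(n^2m^{1/(n-1)})$ [2]; see also [1]. Todd [13] and Tunçel and Todd [14] study interior-point methods as the number of constraints tends to infinity. An integral of barrier terms can cease to be a barrier, so that the multiplier acquires a singular part. This is familiar from entropy optimization [3], and it is the mechanism behind our threshold. Average-case thresholds for exact regularization of linear programs are obtained in [7]. We know of no earlier lower bound for the pull or for the number of major iterations of Algorithm 1.2.

In section 2 we bound the pull from below for all tangent systems and show that the uniform model attains the bound. Section 3 treats the number of major iterations. In section 4 we analyze the active set test and the starting vertex for random systems with $n\ge4$.

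In asymptotic statements $n$ is fixed and $m\to\infty$. "Whp" means with probability tending to one, and $O_P$, $o_P$ denote orders in probability.

## 2 The critical pull

We first eliminate the weights.

**Lemma 2.1.** *If $P$ has an interior point, its center $\hat x$ maximizes $\sum_i\sqrt{p_i}$ over $P$, and $d_i^*=p_i(\hat x)^{-1/2}$. For every $d>0$,*

$$X(d):=F(d)-F(d^*)=\sum_i\frac{(d_i-d_i^*)^2}{d_i(d_i^*)^2}+(x_c(d)-\hat x)^TADA^T(x_c(d)-\hat x). \tag{1}$$

*Proof.* Define $\hat x$ as that maximizer. It is interior, because the square root has infinite slope at zero. Define $d^*$ by the stated formula. Stationarity of $\hat x$ says that $x_c(d^*)=\hat x$. For any $d$, the difference $f(d)-\sum d_ip_i(\hat x)$ is the quadratic term in (1). Also $d_ip_i(\hat x)+1/d_i-2/d_i^*$ is the $i$-th summand in (1). Thus $F(d)-2\sum1/d_i^*$ equals the right side of (1), which is nonnegative and vanishes only at $d^*$. □

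From now on the system is tangent. Put

$$\varphi(s)=1-\sqrt{(1-s^2)_+},\qquad \psi(s)=\frac{s}{\sqrt{1-s^2}},\qquad \Psi(x)=\sum_{i=1}^m\varphi(a_i^Tx).$$

The function $\Psi$ is strictly convex on $P$, and in the interior its gradient is $G(x)=\sum\psi(a_i^Tx)a_i$. Let $x(t)$ maximize $tc^Tx-\Psi(x)$ over $P$. It is the unique interior point with $G(x)=tc$. The function $z(t)=c^Tx(t)$ has derivative $c^T(\nabla^2\Psi)^{-1}c>0$, with $z(0)=0$ and $z(t)\to z^*$ as $t\to\infty$.

**Lemma 2.2.** *Suppose (FP) has an interior point. Its center is $x(t)$ for some $t$. If $z=z(t)>0$, in particular if $l_0\ge0$, then $t>0$ and*

$$4t^2+2\le\frac{u_0-l_0}{z-l_0}\le4t^2+3. \tag{2}$$

*Proof.* By Lemma 2.1 the center maximizes $\sqrt{p_0(x)}-\Psi(x)$. Hence $G(x)=tc$ with $2t=s-1/s$, where $s=\sqrt{(u_0-z)/(z-l_0)}$. If $z>0$, then $t>0$ and $s>1$. The quotient in (2) equals $s^2+1=4t^2+3-s^{-2}$. □

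Let $\xi$ be one coordinate of a uniform unit vector in $R^n$, and define

$$g(\rho)=E[\xi\psi(\rho\xi)].$$

This function is increasing, and $g(\rho)\ge\rho/n$. For $n\ge3$ it stays finite at $\rho=1$, with

$$\gamma:=g(1)=\frac{\Gamma(n/2-1)\,\Gamma(n/2)}{(n-1)\,\Gamma((n-1)/2)^2}.$$

For example, $\gamma=\pi/4$ when $n=3$.

**Theorem 2.3.** *For every tangent system and every $0<\rho<1$ there is an objective $c$ with the following property. If*

$$l_0\le0<u_0\le4\rho\,g(\rho)^2m^2,$$

*then the center of (FP) has objective value less than $\rho$, and hence gap greater than $1-\rho$.*

*Proof.* The average of $y^TG(\rho y)$ over unit vectors $y$ is $mg(\rho)$, whatever the normals are. Choose a unit $y$ with $t_0:=\|G(\rho y)\|\ge mg(\rho)$, and put $c=G(\rho y)/t_0$. Then $x(t_0)=\rho y$, so $z(t_0)\le\rho$.

If the center had $z\ge\rho$, its parameter would satisfy $t\ge t_0$. Then (2) would give

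$$\frac{u_0}{\rho}\ge\frac{u_0}{z}\ge\frac{u_0-l_0}{z-l_0}>4m^2g(\rho)^2,$$

a contradiction. □

To see that the constant is best possible, we turn to the uniform model. We shall use a standard covering estimate, which follows from a union bound over a net (compare [1]). If the normals are independent with a fixed density bounded away from zero, then whp every unit vector is within $O(\bar h)$ of some $a_i$, where $\bar h=(\log m/m)^{1/(n-1)}$. Consequently, whp,

$$\max_{x\in P}\|x\|=1+O(\bar h^2),\quad\text{and every facet has diameter }O(\bar h). \tag{3}$$

**Lemma 2.4.** *Fix $\rho<1$. In the uniform model,*

$$\frac{x(t)}{\|x(t)\|}=c+O_P(m^{-1/2}),\qquad t=(1+o_P(1))\,m\,g(z(t)),$$

*uniformly over all objectives and all $t$ with $0<z(t)\le\rho$.*

*Proof.* Fix $\rho'\in(\rho,1)$. We have $\psi(s)=\sum_{j\ge0}b_js^{2j+1}$ with $0<b_j\le1$. Let $T_j$ be the tensor $m^{-1}\sum_i a_i^{\otimes(2j+2)}$ minus its mean. Each $a_i^{\otimes(2j+2)}$ has Frobenius norm one, so $E\|T_j\|\le m^{-1/2}$. Therefore $\epsilon:=\sum_j(\rho')^{2j}\|T_j\|=O_P(m^{-1/2})$, and

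$$\Big\|\frac{G(x)}m-g(\|x\|)\frac{x}{\|x\|}\Big\|\le\epsilon\|x\|\le n\epsilon\,g(\|x\|)\qquad(0<\|x\|\le\rho').$$

If $G(x)=tc$, it follows that $|t/(mg(\|x\|))-1|\le n\epsilon$ and that $x/\|x\|$ is within $2n\epsilon$ of $c$. In particular $z\ge(1-2n\epsilon)\|x\|$. So whp $z(t)$ passes $\rho$ before $\|x(t)\|$ reaches $\rho'$. Since $g(s)/s$ is continuous and positive on $[0,\rho']$, both claims follow. □

**Theorem 2.5.** *In the uniform model let $n\ge3$, $l_0=0$ and $u_0/m^2\to\kappa\in(0,\infty)$. Uniformly in $c$, the gap at the center of (FP) converges in probability to $1-\rho(\kappa)$. If $\kappa<4\gamma^2$, then $\rho(\kappa)<1$ is the root of $4\rho g(\rho)^2=\kappa$. If $\kappa\ge4\gamma^2$, then $\rho(\kappa)=1$.*

*Proof.* For fixed $0<\rho<1$ define $t_\rho$ by $z(t_\rho)=\rho$. Lemma 2.4 gives $t_\rho/m\to g(\rho)$. By (2), the inequality $z\ge\rho$ implies $u_0\ge4\rho t_\rho^2$, while $z\le\rho$ implies $u_0\le\rho(4t_\rho^2+3)$. Thus whp $z<\rho$ if $\kappa<4\rho g(\rho)^2$, and whp $z>\rho$ if $\kappa>4\rho g(\rho)^2$. Finally $z\le z^*\to1$ by (3). □

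Evenly distributed constraints are therefore asymptotically the most favorable tangent systems for a single pull against the worst objective. Even they need $4\gamma^2m^2$. For $n=3$ this exceeds $10^8$ once $m\ge6400$.

## 3 The number of major iterations

A pull that is too small must be made up for by repetition. Put $\mu=c^T(AA^T)^{-1}c$.

**Theorem 3.1.** *For every tangent system and $l_0\ge0$, the objective value $z$ at the center of (FP) satisfies*

$$z^3\le l_0^3+\tfrac34\mu^2u_0. \tag{4}$$

*Hence every tangent system has an objective for which the exact version of Algorithm 1.2 needs at least $4(1-\varepsilon)^3m^2/(3n^2u_0)$ major iterations to reach a gap of at most $\varepsilon<1$.*

*Proof.* At the center, $z^2\le\mu\,x^TAA^Tx\le\mu\,x^TG(x)=\mu tz$. So $t\ge z/\mu$, and (2) gives

$$z^3-l_0^3\le3z^2(z-l_0)\le\frac{3z^2u_0}{4t^2}\le\tfrac34\mu^2u_0.$$

Since $AA^T$ has trace $m$, its leading eigenvector has $\mu\le n/m$. Now sum (4) over the iterations, starting from $z_0=0$, and use $z^*\ge1$. □

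The modified version could conceivably do better, because a Newton iterate may overshoot the center. We rule this out for systems that are *well conditioned*, meaning $AA^T\succeq(m/2n)I$. The uniform model is well conditioned whp, by the law of large numbers.

**Lemma 3.2.** *Fix $n$ and $U\ge100$. There are $\delta\in(0,1/2)$ and $m_0$ with the following property. Take a well-conditioned tangent system with $m\ge m_0$, any objective, $0\le l_0\le\delta$ and $100\le u_0\le U$. If $Z$ is the objective value at the center of (FP), then Algorithm 1.1 applied to (FP) satisfies*

$$c^Tx_c(d^j)\le(1+2^{-j})Z\qquad(j\ge0).$$

*Proof.* It suffices to prove the inequality eventually along any sequence of instances with $m\to\infty$ and $l_0\to0$. All estimates below are uniform in $i$ and $j$. Note that $1/m\le\mu\le2n/m$ and $r_0\ge50$.

*Step 1: the center.* By (4), $Z\to0$. The center $\hat x$ minimizes $\Psi$ on $P\cap\{c^Tx=Z\}$, so

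$$\tfrac12\hat x^TAA^T\hat x\le\Psi(\hat x)\le\Psi(Zc)\le mZ^2.$$

Hence $\hat x=O(Z)$ and $d_i^*=1+O(Z^2)$ for $i\ge1$. Also $(d_0^*)^{-2}=(u_0-Z)(Z-l_0)\to0$.

Suppose $d_i=1+o(1)$ for $i\ge1$, and put $M=\sum_{i\ge1}d_ia_ia_i^T$. Then $M^{-1}=(AA^T)^{-1}+o(1/m)$, and $x=x_c(d)$ solves

$$Mx=d_0(r_0-c^Tx)\,c. \tag{5}$$

At $d^*$ this gives $Z=(1+o(1))d_0^*r_0\mu$. Thus $d_0^*$ has order $mZ$, and $mZ\to\infty$. Put $s=d_0/d_0^*$. By (5), $s=O(1)$ is equivalent to $c^Tx=O(Z)$, and in that case

$$x=s\hat x+o(Z). \tag{6}$$

*Step 2: three identities.* Let $R_i=a_i^Tx-r_i$ and $\hat M=M+d_0cc^T$. Write the Newton direction as $(d_i\nu_i)_{i\ge0}$, and let $\|\nu\|$ denote the maximum norm. Since $\partial_iF=p_i(x)-d_i^{-2}$, the Newton equations are

$$p_i(x)-2R_ia_i^T\dot x=\frac{1-2\nu_i}{d_i^2}\quad(i\ge0),\qquad \hat M\dot x=-\sum_{i\ge0}\nu_id_iR_ia_i. \tag{7}$$

Next let $|\Delta_i|\le\beta d_i$ with $\beta<1$, and put $y=\sum\Delta_iR_ia_i$. Direct expansion gives

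$$F(d+\Delta)-F(d)-\nabla F(d)^T\Delta=y^T\Big(\hat M+\sum\Delta_ia_ia_i^T\Big)^{-1}y+\sum\frac{\Delta_i^2}{d_i^2(d_i+\Delta_i)}. \tag{8}$$

This lies between $(1+\beta)^{-1}$ and $(1-\beta)^{-1}$ times $\frac12\Delta^T\nabla^2F(d)\Delta$.

Finally, scaling by $\sigma=\sqrt{B/f}$ lowers $F$ by $B(1-1/\sigma)^2$. Put $W=Z^2/\mu$, which has order $mZ^2$. If $X(d)\le W$ and $d_i=1+o(1)$ for $i\ge1$, it follows that $\sigma=1+O(Z)$.

Call $d$ *good* if $X(d)\le W/400$ and $|d_i-1|\le\sqrt Z$ for all $i\ge1$.

*Step 3: $d^1$ is good.* By (5), $x_c(e)=O(1/m)=o(Z)$, which also settles the case $j=0$. At this point $p_0=o(1)$ and $f(e)=m+o(1)$. So $d^0=\sigma_0e$ with $\sigma_0^2=1+(1+o(1))/m$.

In (7) we have $\dot x=O(\|\nu\|/m)$. Hence $2\nu_0=1+o(1+\|\nu\|)$, and $2\nu_i=1-\sigma_0^2+O((1+\|\nu\|)/m^2)$ for $i\ge1$. Therefore

$$\nu_0=\tfrac12+o(1),\qquad \nu_i=-\frac{1+o(1)}{2m}\quad(i\ge1).$$

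Consider the point of the search ray where $d_0=d_0^*$. There $d_i=1-(1+o(1))d_0^*/m$ for $i\ge1$. By (1) and (6),

$$X=(1+o(1))\frac{(d_0^*)^2}{m}+o(W)\le(r_0^{-2}+o(1))W\le W/400.$$

The minimizer on the ray obeys the same bound. By (1), at least one of its weights with $i\ge1$ is $1+O(Z)$. So the step length is $O(mZ)$, and all these weights are $1+O(Z)$. Scaling preserves this estimate.

*Step 4: a step from a good point.* By (1) and the Cauchy–Schwarz inequality,

$$|c^Tx-Z|^2\le(1+o(1))\,\mu X(d). \tag{9}$$

With (6) this gives $|s-1|\le1/20+o(1)$. From (7), $\dot x=O(Z\|\nu\|)$, and so

$$2\nu_i=1-d_i^2+O(Z^2(1+\|\nu\|))\qquad(i\ge1). \tag{10}$$

Substituting back and using (5), we get $\dot x=\nu_0x+o(Z(1+\|\nu\|))$. Put $\alpha=1-l_0/Z\in(0,1]$. Equation $0$ of (7), divided by $u_0Z$, now reads

$$s-1+\alpha+s\nu_0=\alpha(1-2\nu_0)/s^2+o(1+\|\nu\|).$$

Thus

$$\nu_0=(1-s)\,\frac{s^2+\alpha(1+s)}{s^3+2\alpha}+o(1+\|\nu\|).$$

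The fraction lies between $1/s$ and $(1+s)/2$. Hence $\|\nu\|\le1/16$ for large $m$.

Let $Q=\frac12\nabla F^T(\nabla^2F)^{-1}\nabla F$, which we may assume positive. By (8), the step length $1$ lowers $F$ by at least $14Q/15$, while the step lengths $1/2$ and $7/4$ lower it by less than $4Q/5$. By convexity the exact step length $\lambda$ lies in $[1/2,7/4]$.

We also have $|d_i^*-d_i|\le d_i/16$ for all $i\ge0$. Applying (8) to $d^*-d$ and minimizing the resulting quadratic lower bound gives $X(d)\le17Q/16$. So the step divides $X$ by at least $4$.

By (10), the new weights with $i\ge1$ are $1+(1-\lambda)(d_i-1)+O(Z)$, both before and after scaling. Since $|1-\lambda|\le3/4$, the new point is good.

By induction $X(d^j)\le4^{1-j}W/400$ for $j\ge1$, and (9) completes the proof. □

**Theorem 3.3.** *Fix $n$ and $U\ge100$. On every well-conditioned tangent system, for every objective and every $u_0\in[100,U]$, both versions of Algorithm 1.2 need $\Omega(m^2)$ major iterations to reach a gap of at most $1/2$. The implied constant depends only on $n$ and $U$.*

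*Proof.* For the exact version this is (4). In iteration $k$ the modified version accepts a Newton iterate of index $j\ge k-1$. As long as $z_k\le\delta$, Lemma 3.2 and (4) give

$$z_{k+1}^3\le(1+2^{1-k})^3\,(z_k^3+3n^2U/m^2).$$

The product $C=\prod_{k\ge0}(1+2^{1-k})^3$ is finite. By induction, $z_k\le\delta<1/2$ for all $k\le\delta^3m^2/(3Cn^2U)$. □

On these systems, Algorithm 3.1 of [9] with parameter $q$ uses $u_0=q+\sqrt{m\mu}\le q+\sqrt{2n}$. The theorem therefore covers all the recommended values of $q$.

## 4 The active set test and the starting vertex

In this section $n\ge4$, the objective $c$ is fixed, and $h=m^{-1/(n-1)}$. Fix a unit vector $w\perp c$. The normals are independent with density

$$1+\eta\,(a^Tc)(a^Tw),\qquad 0\le\eta\le1,$$

relative to the uniform distribution. The *tilt* $\eta=0$ gives the uniform model.

Almost surely (LP) has a unique solution, exactly $n$ constraints are active there, and $c$ is not in the span of $n-1$ normals. The test then succeeds exactly when the $n$ smallest slacks $1-|a_i^Tx|$ belong to the optimal basis.

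We begin with the limiting geometry. Let $\Pi$ be a stationary Poisson process in $c^\perp\cong R^{n-1}$, and let $S(v)$ be the set of its points nearest to $v$. For $0\le\theta<1$ let $v_\theta$ maximize

$$(1-\theta)\,\mathrm{dist}(v,\Pi)^2-\|v\|^2, \tag{11}$$

and put $S_\theta=S(v_\theta)$. The function (11) is a minimum of affine functions minus $\theta\|v\|^2$. So it is concave, and strongly concave if $\theta>0$. Its optimality condition is

$$\theta v_\theta+(1-\theta)\sum_{\omega\in S_\theta}\lambda_\omega\omega=0,\qquad\lambda\ge0,\quad\sum\lambda_\omega=1. \tag{12}$$

For $\theta=0$ the maximizer is almost surely unique as well. Indeed, $S_0$ spans the Delaunay simplex containing the origin, and $v_0$ is its circumcenter.

The cells in the next proof form Edelsbrunner's mixed complex [5]. The binomial identity for their volumes appears in Edelsbrunner and Nikitenko [6, Corollary 5.1].

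**Lemma 4.1.** *Fix $0<\theta<1$.*

*(i) Almost surely all $\lambda_\omega$ in (12) are positive, and $|S_\theta|-1$ has the law $\mathrm{Bin}(n-1,1-\theta)$.*

*(ii) There is an integrable random variable $b\ge1$, not depending on $\theta$, such that $\Pr(S_\theta=S_0)=E(1-\theta b)_+^{n-1}$. Almost surely $S_{\theta'}=S_0$ for all sufficiently small $\theta'$.*

*(iii) With probability at least $C_1\theta$, the $n$ points nearest to $v_\theta$ are strictly nearer than all others and do not form $S_0$. Here $C_1>0$ depends only on $n$.*

*Proof.* Let $S$ range over the sets whose Voronoi face $V(S)=\{v:S(v)=S\}$ is nonempty. Almost surely, if $|S|=j+1$, then $\mathrm{conv}\,S$ and $V(S)$ are orthogonal and have dimensions $j$ and $n-1-j$.

Suppose sets $C(S)$ move with translations of $\Pi$, and numbers $\phi(S)\ge0$ are invariant under them. Then

$$E\sum_S\phi(S)\,1[0\in C(S)]=E{\sum_S}'\phi(S)\,\mathrm{vol}\,C(S), \tag{13}$$

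where the prime restricts the centroid of $S$ to a unit cube. To see this, split the left side according to the lattice cube containing the centroid and use stationarity.

(i) By (12), $S_\theta=S$ if and only if $0\in C(S):=\theta V(S)+(1-\theta)\,\mathrm{conv}\,S$. This set has volume $\theta^{n-1-j}(1-\theta)^j\,\mathrm{vol}_{n-1-j}V(S)\,\mathrm{vol}_j(\mathrm{conv}\,S)$. So (13) gives

$$\Pr(|S_\theta|=j+1)=k_j(1-\theta)^j\theta^{n-1-j},$$

with $k_j$ independent of $\theta$. These probabilities sum to one for every $\theta$, which forces $k_j=\binom{n-1}{j}$. The part of $C(S)$ where some $\lambda_\omega$ vanishes has volume zero.

(ii) For $|S|=n$ let $\beta_\omega$ be the barycentric coordinates of the circumcenter, and put $b_S=\sum(\beta_\omega)_+\ge1$. A point lies in $C(S)\cap\mathrm{conv}\,S$ exactly when each of its barycentric coordinates is at least the corresponding $\theta(\beta_\omega)_+$. These points fill the fraction $(1-\theta b_S)_+^{n-1}$ of the simplex. Two applications of (13) give the formula, with $b=b_{S_0}$. The origin is almost surely interior to its simplex, which gives the last claim.

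If $R_S$ is the circumradius, then $|\beta_\omega|\,\mathrm{vol}(\mathrm{conv}\,S)\le R_S^{n-1}$. Hence $Eb\le nE\sum'R_S^{n-1}$. This is finite, because Poisson–Delaunay simplices have finite intensity and $R^{n-1}$ is gamma distributed for the typical one [12, Chapter 10].

(iii) Call $v$ *misleading* if its $n$ nearest points are strictly nearer than all others and do not span a Delaunay simplex. Misleading points form an open set. Replacing $V(S)$ by its misleading part in (i), we get

$$\Pr(v_\theta\text{ is misleading})=\sum_jk_j'(1-\theta)^j\theta^{n-1-j},$$

with $k_j'$ independent of $\theta$. It suffices to show that $k_j'>0$ for $j\le n-2$. The sum is then at least a constant times $1-(1-\theta)^{n-1}\ge\theta$.

Place $n-1$ affinely independent points at distance $1$ from some $v$. Place another at distance $3/2$ from $v$, so close to their hyperplane that the circumradius of the $n$ points exceeds $3$. Place one more inside that circumball, at distance greater than $2$ from $v$. Allow no further points within distance $2$ of $v$.

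Small perturbations of this configuration have positive probability, and each has a misleading point on a Voronoi edge. By openness, every Voronoi face containing that edge in its closure has a misleading part of positive volume. These faces cover all $j\le n-2$. □

We now connect this geometry with the center. Change signs so that $a_i^Tc\ge0$, and write

$$a_i=\xi_ic+h\omega_i,\qquad x=(1+h^2\zeta)c+hv,\qquad \omega_i,v\perp c.$$

On bounded sets the density of $\omega_i$ is asymptotic to a constant times $1/m$. So $\Pi_m=\{\omega_i\}$ converges in law to a stationary Poisson process $\Pi$. This parabolic scaling is standard for random polytopes [4], and Poisson limits of random linear programs are used in [8]. Let $x(\infty)$ denote the solution of (LP).

**Lemma 4.2.** *The systems can be coupled so that almost surely $\Pi_m\to\Pi$ and the following holds. Let $t_m\le\infty$ be any sequence such that either*

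*(a) $\eta=0$ and $\gamma m/t_m\to\theta\in[0,1)$, or*

*(b) $t_mh/m\to\infty$, in which case put $\theta=0$.*

*Then the coordinates $(\zeta,v)$ of $x(t_m)$ converge, with $v\to v_\theta$. If $\omega_i\to\omega$, the slack of constraint $i$ divided by $h^2$ tends to*

$$\tfrac12\big(\|\omega-v_\theta\|^2-\mathrm{dist}(v_\theta,\Pi)^2\big). \tag{14}$$

*Moreover, for each fixed $\theta>0$ in case (a), almost surely $m^2$ times the slack has a finite positive limit when $\omega\in S_\theta$.*

*Proof.* We have

$$(1-a_i^Tx)/h^2=\|\omega_i\|^2/(1+\xi_i)-\xi_i\zeta-\omega_i^Tv.$$

On a bounded set of $(\zeta,v)$ this is large when $\|\omega_i\|$ is large, and the constraints $a_i^Tx\ge-1$ are far from active. So only the constraints with $\|\omega_i\|\le R$ matter, for a suitable $R$. Their limits are $\zeta+\frac12\|v\|^2\le\frac12\|\omega-v\|^2$.

The point $x(t)$ maximizes $\zeta-(m/t)Y_m$ over $P$, where $Y_m=(\Psi(x)-\Psi(c))/(mh^2)$. On bounded sets of $(\zeta,v)$ we claim that

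$$|\varphi(a^Tx)-\varphi(a^Tc)|=O(h)\quad\text{uniformly in the unit vector }a. \tag{15}$$

Put $s=\sqrt{1-(a^Tc)^2}$ and $q=1-(a^Tx)^2$. Then $|q-s^2|=O(hs+h^2)$, and

$$|\sqrt{q_+}-s|\le\min\{|q-s^2|^{1/2},\ |q-s^2|/s\}.$$

The first bound proves (15) when $s\le h$, and the second when $s>h$. In case (b) it follows that $(m/t_m)Y_m\to0$ locally uniformly.

Now let $\eta=0$. By (15), $\mathrm{Var}\,Y_m=O(1/(mh^2))$, which tends to zero because $n\ge4$. We have $|\varphi(\rho\xi)-\varphi(\xi)|\le|\rho^2-1|/\sqrt{1-\xi^2}$. By dominated convergence, $E\varphi(\rho\xi)$ has derivative $\gamma$ at $\rho=1$. Since $\|x\|=1+h^2(\zeta+\frac12\|v\|^2)+o(h^2)$, we obtain, pointwise in probability,

$$Y_m\to Y:=\gamma\big(\zeta+\tfrac12\|v\|^2\big).$$

The set $\Pi_m$ determines the system. By Skorokhod's representation theorem we may therefore assume that, almost surely, $\Pi_m\to\Pi$ and (when $\eta=0$) $Y_m\to Y$ at all rational points.

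On a bounded open box, let $Y_m'$ be $Y_m$ without the terms with $\|\omega_i\|\le R$. It is convex and differentiable there, and $Y_m-Y_m'=O(1/(mh))\to0$ by (15). Convex functions that converge on a dense subset of an open convex set converge locally uniformly. So do their gradients, when the functions and the limit are differentiable [11, Theorems 10.8 and 25.7]. Thus $Y_m\to Y$ and $\nabla Y_m'\to\nabla Y$ locally uniformly.

In both cases the limit problem is to maximize $\zeta-\theta(\zeta+\frac12\|v\|^2)$ subject to $\zeta+\frac12\|v\|^2\le\frac12\mathrm{dist}(v,\Pi)^2$. The constraint binds, and the problem reduces to (11). Its unique solution is a limit of feasible points of the finite problems, obtained by lowering $\zeta$ slightly.

Suppose the finite maximizers stayed away from this solution along a subsequence. On the segments joining them to those feasible points, take the points at a fixed small distance from the solution. By concavity, any limit of these points would be a second solution. This contradiction proves convergence, and (14) follows.

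For $\theta>0$, stationarity reads

$$(t_m/m,\,0)-\nabla Y_m'=\sum_{\|\omega_i\|\le R}\frac{\psi(a_i^Tx)}{m}\,(\xi_i,\omega_i).$$

The left side tends to $(\gamma/\theta-\gamma,\,-\gamma v_\theta)$. Outside $S_\theta$, (14) gives $\psi(a_i^Tx)=O(1/h)=o(m)$. The vectors $(1,\omega)$ with $\omega\in S_\theta$ are linearly independent. Comparison with (12) yields $\psi(a_i^Tx)/m\to\gamma(1-\theta)\lambda_\omega/\theta>0$. Finally, $1-s\sim1/(2\psi(s)^2)$ as $s\to1$. □

Taking $t_m=\infty$ shows that $z^*=1+O_P(h^2)$ and that the optimal basis eventually corresponds to $S_0$. We can now describe a pull beyond the critical value.

**Theorem 4.3.** *In the uniform model with $n\ge4$, let $l_0=0$ and $u_0/m^2\to\kappa\in(4\gamma^2,\infty)$. Put $\theta=2\gamma/\sqrt\kappa$. At the center of (FP):*

*(i) The number of constraints with slack at most $1/m$ converges in law to $1+\mathrm{Bin}(n-1,1-\theta)$.*

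*(ii) The gap is $O_P(m^{-2/(n-1)})$. The probability that it is at most $1/m$ tends to $E(1-\theta b)_+^{n-1}$, with $b$ as in Lemma 4.1.*

*(iii) The test fails with probability between $C_1\theta-o(1)$ and $C_2\theta+o(1)$, where $C_1,C_2>0$ depend only on $n$.*

*Proof.* By Theorem 2.5 and (2), $\gamma m/t\to\theta$ in probability. Passing to subsequences, we may apply Lemma 4.2. The slacks in $S_\theta$ have order $m^{-2}$, and all others have order at least $h^2$. Since $m^{-2}\ll m^{-1}\ll h^2$, Lemma 4.1(i) gives (i).

Write $c=\sum y_ia_i$ over the optimal basis. The $y_i$ tend to the positive barycentric coordinates of the origin in $S_0$, and the gap is $\sum y_i(1-a_i^Tx)$. It has order $m^{-2}$ if $S_\theta=S_0$. Otherwise some point of $S_0$ is outside $S_\theta$, and the gap has order $h^2$. This proves (ii).

By (14), the test eventually fails on the event of Lemma 4.1(iii), and eventually succeeds if $S_\theta=S_0$. Since $\Pr(S_\theta\ne S_0)\le(n-1)\theta\,Eb$, (iii) follows. □

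Among supercritical pulls, a small failure probability $\varepsilon$ thus requires, and is achieved by, a pull of order $m^2/\varepsilon^2$. For pulls far below the critical value we obtain the running time, with the test included.

**Theorem 4.4.** *In the uniform model with $n\ge4$, let $2\le u_0=o(m^2)$. Run the exact version of Algorithm 1.2, applying the test after every major iteration. Let $K$ be the number of iterations up to the first success, and put*

$$K_m=4m^2\int_0^1\frac{g(\rho)^2}{u_0-\rho}\,d\rho .$$

*For every $\varepsilon>0$, whp either $K=1$ or $|K/K_m-1|\le\varepsilon$. Moreover, $\Pr(K=1)\le2^{1-n}+o(1)$.*

*Proof.* Let $x(t_k)$ be the center with value $z_k$, and fix $0<\rho<1$. By (4), the increments $z_k-z_{k-1}$ are uniformly $o_P(1)$. By (2),

$$1=(4t_k^2+O(1))\,\frac{z_k-z_{k-1}}{u_0-z_{k-1}}. \tag{16}$$

Sum this and apply Lemma 2.4. The number of iterations with $z_k\le\rho$ is

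$$(1+o_P(1))\,4m^2\int_0^\rho\frac{g(s)^2}{u_0-s}\,ds.$$

The order of the slacks depends only on the direction of $x$. In all these iterations the direction is within $O_P(m^{-1/2})=o_P(h)$ of $c$. So whp the test always selects the same constraints, namely those with the $n$ smallest $\|\omega_i\|$. It therefore succeeds at once or fails in all these iterations.

In the limit, success requires that the $n$ points of $\Pi$ nearest to the origin contain it in their convex hull. Their directions are independent and uniform in $R^{n-1}$. By Wendel's theorem [15], this event has probability $2^{1-n}$.

For the upper bound fix a small $\theta_0>0$. By Lemma 4.1(ii), the event that $S_\theta=S_0$ for all $\theta\le\theta_0$ has probability tending to one as $\theta_0\to0$. On this event, for large $m$, the test succeeds at every $x(t)$ with $t\ge\gamma m/\theta_0$. Otherwise a subsequence of failures with $\gamma m/t$ convergent would contradict Lemma 4.2.

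By (16) and (3), the number of iterations with $z_k>\rho$ and $t_k<\gamma m/\theta_0$ is at most a constant times $\theta_0^{-2}(1-\rho+o_P(1))\,m^2/u_0$. Since $K_m$ has order $m^2/u_0$, the theorem follows on letting $\rho\to1$ and then $\theta_0\to0$. □

The success of a pull of order $m^2$ depends on exact evenness of the distribution.

**Theorem 4.5.** *Let $n\ge4$, fix a tilt $0<\eta\le1$, and take $l_0=0<u_0$. At the center of (FP):*

*(i) If $u_0/m^{2n/(n-1)}\to\infty$, the test succeeds whp.*

*(ii) If $u_0/m^{2n/(n-1)}\to0$, the test fails whp.*

*(iii) If $u_0=O(m^2)$, then whp every vertex of the facet nearest to the center is $\Omega((m/\log m)^{1/(n-1)})$ edges away from the optimal vertex.*

*Proof.* Note that $m^{2n/(n-1)}=m^2/h^2$. Write the center as $x=x(t)=zc+x^\perp$, where $x^\perp\perp c$. By (2), $4t^2+3\ge u_0/z^*$. So (i) follows from Lemma 4.2(b).

For (ii) and (iii) we show that the center leans away from $c$. Let $\alpha\in(0,1]$ be deterministic, possibly depending on $m$, and put $y=c\cos\alpha-w\sin\alpha$. We claim that, for a constant $\chi\in(0,1]$ depending only on $n$ and $\eta$, whp

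$$\Psi(\rho c)-\Psi(\rho y)\ge\chi m\rho^2\alpha\qquad\text{for all }0<\rho\le1. \tag{17}$$

For uniform $a$, symmetry gives $E[\varphi(\rho a^Ty)aa^T]=\Lambda_0I+\Lambda yy^T$ with

$$\Lambda=\tfrac n{n-1}\,\mathrm{Cov}(\varphi(\rho\xi),\xi^2)\ge\tfrac12\rho^2\,\mathrm{Var}(\xi^2).$$

The inequality holds because $\varphi(s)-s^2/2$ increases with $s^2$. Under the tilted law, the variable

$$H_a(\rho)=\frac{\varphi(\rho a^Tc)-\varphi(\rho a^Ty)}{\rho^2\alpha}$$

therefore has mean $\eta\Lambda\cos\alpha\sin\alpha/(\rho^2\alpha)$. This is at least $2\chi$ for a suitable $\chi$.

The power series of $\varphi$ in $s^2$ has positive coefficients. Hence the positive and negative parts of $H_a$ are nondecreasing in $\rho$, and they are bounded by $|H_a(1)|\le1$. Apply Chebyshev's inequality on a finite grid along which their means increase by small amounts. Monotonicity then gives a law of large numbers uniform in $\rho$, which proves (17).

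Take $\alpha=\frac\chi4\min\{1,m/\sqrt{u_0}\}$ and $\rho=\min\{z,1\}$. If $z\le1/2$, comparing $x$ with $2zc$ gives $tz\le\Psi(2zc)\le4mz^2$. If $z>1/2$, then (2) gives $t\le\sqrt{u_0}$. In both cases $t\alpha\le\chi m\rho$.

Comparing $x$ with the feasible point $\rho y$ and using (17), we obtain

$$tz-\Psi(x)\ge t\rho-\tfrac12t\rho\alpha^2-\Psi(\rho c)+\chi m\rho^2\alpha\ge t\rho-\Psi(\rho c)+\tfrac12\chi m\rho^2\alpha.$$

On the other hand, $c^TG(\rho c)\ge0$, and the component of $G(\rho c)$ orthogonal to $c$ has norm at most $m\rho$. By convexity, $\Psi(x)\ge\Psi(\rho c)-m\rho\|x^\perp\|$. Hence

$$m\rho\|x^\perp\|\ge\tfrac12\chi m\rho^2\alpha-t(z-\rho).$$

The last term vanishes unless $z>1$. In that case it is $O_P(\sqrt{u_0}\,h^2)=o_P(m\alpha)$. So whp the angle between $x$ and $c$ is $\Omega(\alpha)$.

The facet nearest to $x$ is the one met by the ray from the origin through $x$. It therefore contains a point at distance $\Omega(\alpha)$ from the line spanned by $c$. The facets belonging to the optimal basis lie within $O_P(h)$ of that line, since in the coordinates $(\zeta,v)$ they converge to faces lying over bounded Voronoi cells. As $\alpha/h\to\infty$, the nearest constraint is not in the optimal basis. This proves (ii).

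In (iii), $\alpha$ is bounded below. By (3), all facets, and hence all edges, have diameter $O(\bar h)$. So a path from the nearest facet to the optimal vertex has $\Omega(1/\bar h)$ edges. □

Up to the logarithmic factor, the bound in (iii) is the order of a whole shadow vertex path in Borgwardt's one-sided model [2]. It holds for every pivot rule.

## 5 Conclusions

On tangent systems of fixed dimension, no pull independent of the number of constraints is adequate. For $n\ge3$, a single center with vanishing gap for all objectives costs asymptotically at least $4\gamma^2m^2$, and uniformly random constraints attain this constant. With a fixed pull, well-conditioned systems need $\Omega(m^2)$ major iterations, and the $k$-th feasible iterate rule does not avoid this. For $n\ge4$, a pull that is a large multiple of $m^2$ usually identifies the optimal vertex in the uniform model. This supports the expectation in [9] about evenly distributed problems, but any fixed tilt of the kind in section 4 raises the exponent.

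These results concern $m$ much larger than $n$, and do not conflict with the small experiments in [9]. We have not determined the leading constant for the modified version, or the thresholds when $n$ grows with $m$. The analogue of section 4 for $n=3$ is also open, since there our variance bound for $Y_m$ no longer tends to zero.
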